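\documentclass[11pt,leqno]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Every Anonymous, Neutral Voting System is Easy to Control
Destructively by Deleting Candidates in Large Uniformly Random Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An election chair can change the outcome by deleting candidates who would have
lost anyway. The usual defense is to choose a voting system, such as Bucklin
voting, for which finding such a deletion is NP-hard. This is a worst-case
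guarantee, and we ask whether any system protects typical elections. Consider a
large number $m$ of candidates and $n\ge\ln m$ independent, uniformly random
votes. We give one randomized polynomial-time attack that uses the voting system
only as a black box and works against \emph{every} anonymous and neutral system.
For each fixed $\delta>0$, with probability at least $1-\delta$, either the
election has no unique winner or the attack finds $O_\delta(m/\sqrt{\log m})$
losing candidates after whose deletion the winner is no longer the unique winner.
This bound is optimal up to a constant factor, even for a computationally
unbounded chair, once $n$ exceeds a suitable constant multiple of $\log m$. It is
attained by the system that results from Bucklin's median rule when voters and
rival candidates exchange roles. Bucklin voting itself falls short by a
polynomial factor: For $n\ge m$, with probability $1-o(1)$ an efficient chair can
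make a given candidate its unique winner by deleting $O(m^{3/4}\log^2m)$
candidates.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Bartholdi, Tovey, and Trick~\cite{BTT92} proposed computational complexity as a
defense against \emph{electoral control}, in which a chair adds, deletes, or
partitions candidates or voters. They studied constructive control, where the
chair wants a given candidate to win. Hemaspaandra, Hemaspaandra, and
Rothe~\cite{HHR07} added destructive control, where the chair wants a given
candidate not to win. A long line of work has since looked for voting systems that
make as many of the $22$ standard control problems NP-hard as possible.
Erd\'elyi, Piras, and Rothe~\cite{EPR10} proved that Bucklin voting makes $18$ of
them NP-hard, including all $14$ that concern candidates. The count was later
raised to $19$ for Bucklin voting, and to $20$ for fallback voting~\cite{EFRS12}
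and normalized range voting~\cite{Men12}. Artificial systems with perfect
resistance are also known~\cite{HHR09}.

These results leave open whether any system protects \emph{typical} elections. In
experiments on random elections, Rothe and Schend~\cite{RS12} often solved the
NP-hard control problems of Bucklin, fallback, and plurality voting; see also
their survey~\cite{RS13}. Such experiments cannot tell whether some other system
would do better. For manipulation there are theorems that cover all systems at
once. Following Conitzer and Sandholm~\cite{CS06}, the quantitative
Gibbard--Satterthwaite theorems~\cite{FKKN11,IKM12,MR15} show that a random
manipulation succeeds with inverse polynomial probability against any system that
is far from trivial. For control by adding or deleting voters, Xia~\cite{Xia12}
determined the possible orders of magnitude of the required budget, for integer
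generalized scoring rules and a fixed number of candidates. His framework does not
cover changes to the candidate set. For such changes, Dutta, Jackson, and Le
Breton~\cite{DJL01} showed that every unanimous, nondictatorial procedure has
\emph{some} election whose outcome is altered by the withdrawal of a loser. The
quantitative Arrow theorems~\cite{Kal02,Mos12,Kel12} assume independence of
irrelevant alternatives and bound the probability of an intransitive outcome. None
of these results says how many candidates must be deleted from a typical election,
or whether they can be found efficiently.

We answer both questions for uniformly random elections with many candidates. With
$m$ candidates and at least $\ln m$ voters, one efficient algorithm achieves
destructive control of every anonymous and neutral system, with probability as
close to one as desired, by deleting $O(m/\sqrt{\log m})$ candidates. So in this
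model neither the design of the system nor computational hardness stops a chair
who may delete any fixed positive fraction of the candidates. We also give a
simple system, transposed Bucklin voting, for which $\Omega(m/\sqrt{\log m})$
deletions are necessary when the number of voters is at least a large constant
times $\log m$. Thus the best possible robustness has order exactly
$m/\sqrt{\log m}$. Finally, we show that Bucklin voting, for all its worst-case
resistance, is far from this optimum when there are at least $m$ voters. To our
knowledge, no sublinear bound valid for all anonymous and neutral systems was
known before, even for a chair of unbounded power.

The attack rests on the following observation. Suppose that two elections with
different winners become identical when a few losers are deleted. Then this
deletion unseats one of the two winners. We construct such pairs of elections so
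that the chair can sample the deletion from either side without seeing the other.
Deleting the coordinates in which two inputs differ is familiar from lower bounds
for collective coin flipping~\cite{Asp98,BB98}. To decide which candidates to
delete, we use Knothe's transport map~\cite{Kno57}, interpolated in the manner of
McCann~\cite{McC97}, with a cost estimate in the spirit of Talagrand~\cite{Tal96}.
That concentration of measure and transport maps can be made algorithmic by
sampling was shown by Etesami, Mahloujifar, and Mahmoody~\cite{EMM20} and by Beigi
et al.~\cite{BEMN25}. We also use reverse hypercontractivity~\cite{MOS13}, which
Mossel~\cite{Mos12} brought to Arrow's theorem. The difficulty peculiar to
candidate control is that no deletion changes how a voter compares two remaining
candidates. This is what makes a dictatorship immune. Lemma~\ref{lem:boxes} shows
that an anonymous system cannot exploit it.

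Section~\ref{sec:preliminaries} defines the voting systems, the control types, and
the random model. Section~\ref{sec:results} states and proves the results, and
Section~\ref{sec:conclusions} discusses their limits and some open questions. The
appendix states the known inequalities that we use.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Elections and Voting Systems}

An \emph{election} $(C,V)$ has a set $C$ of $m$ candidates and a list $V$ of $n$
votes, each a linear order of~$C$. For $C'\subseteq C$, we write $(C',V)$ for the
election with all votes restricted to~$C'$. A \emph{voting system} assigns to each
election a subset of its candidates, the winners. It is \emph{anonymous} if the
order of the list $V$ does not matter, and \emph{neutral} if renaming the
candidates in any one-to-one way renames the winners in the same way.

The \emph{level~$i$ score} of a candidate is the number of votes that rank this
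candidate in the first $i$ positions. \emph{Bucklin voting} finds the first level
on which some score exceeds $n/2$ and elects the candidates with the largest score
on that level. So, up to tie-breaking, it minimizes the median, over all voters,
of the number of rivals whom that voter ranks ahead of the candidate.

We exchange the roles of voters and rivals in this description. Let
$\mathit{opp}(a,b)$ be the number of voters who rank $b$ ahead of~$a$.
\emph{Transposed Bucklin voting} elects the candidates $a$ that minimize the lower
median of the numbers $\mathit{opp}(a,b)$, $b\ne a$. (A sole candidate wins.) Its
\emph{majority-consistent variant} elects a candidate who is ranked first in more
than half of the votes, if there is one, and otherwise applies transposed Bucklin
voting. All these systems are anonymous and neutral, and their winners can be
computed in polynomial time.

\subsection{Types of Electoral Control}

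As in~\cite{EPR10}, we use the unique-winner model. In \emph{control by deleting
candidates} we are given an election $(C,V)$, a candidate $a$, and a budget $k$,
and we seek a set $D\subseteq C-\{a\}$ with $\|D\|\le k$. In the constructive
case, $a$ is to be the unique winner of $(C-D,V)$. In the destructive case, $a$ is
not to be the unique winner of $(C-D,V)$, and we then say that $D$
\emph{unseats}~$a$.

In \emph{control by partition of candidates}, the chair splits $C$ into $C_1$
and~$C_2$. The winners of $(C_1,V)$ meet all of $C_2$ in a final round or, in the
run-off version, meet the winners of $(C_2,V)$. In the model TE (``ties
eliminate''), only unique winners of the first round advance.

\subsection{Random Elections}

In a \emph{random election}, $C=\{1,\dots,m\}$ and the $n$ votes are independent
and uniformly distributed. This model is also called impartial culture. Let
$\Omega=(0,1)^n$. A \emph{configuration} $X=(X_c)_{c\in C}$ places each candidate
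at a point of $\Omega$, with no ties in any coordinate. Voter $v$ ranks the
candidates in increasing order of their $v$th coordinates. If the points are
independent and uniform, the election is a random election. Conversely, given a
random election, the chair can draw $m$ uniform numbers for each voter and assign
them in the order of that vote. This yields a uniformly random configuration that
induces the given election. We may therefore assume that the chair knows~$X$.

We write $L=\ln m$, $\vol$ for Lebesgue measure, and $\KL(Z)$ for the relative
entropy of a random point $Z$ of a unit cube with respect to the uniform
distribution. All statements are for sufficiently large~$m$. How large $m$ must be
may depend on the constants in the statement, but never on $n$ or on the voting
system.

\section{Results}
\label{sec:results}

\subsection{Overview}

Table~\ref{tab:results} summarizes the results. The first theorem is the main one.

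\begin{theorem}
\label{thm:attack}
There is a randomized algorithm that runs in time polynomial in $m$ and $n$, uses
a voting system as an oracle, and has the following property. For each $\delta>0$
there is a constant $K_1$ such that, for every anonymous and neutral voting
system, all sufficiently large $m$, and all $n\ge\ln m$, with probability at least
$1-\delta$ either a random election has no unique winner or the algorithm outputs
a set of at most $K_1m/\sqrt{\ln m}$ candidates that unseats the winner.
\end{theorem}

\begin{corollary}
\label{cor:no-shield}
Fix an anonymous and neutral voting system with a polynomial-time winner problem,
and let $k=\omega(m/\sqrt{\ln m})$. On random elections with $n\ge\ln m$, and for
any distinguished candidate, a randomized polynomial-time algorithm finds with
probability $1-o(1)$ a successful action for destructive control by deleting at
most $k$ candidates, and for destructive control by partition and by run-off
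partition of candidates in model~TE.
\end{corollary}

\begin{proof}
Let $D=\emptyset$ if the distinguished candidate is not the unique winner, and
otherwise let $D$ be the output of the algorithm of Theorem~\ref{thm:attack}. For
the partition types take $C_1=C-D$ and $C_2=D$.
\end{proof}

\begin{theorem}
\label{thm:optimal}
For each $\delta>0$ there are constants $K_2$ and $K_3$ such that the following
holds for all sufficiently large $m$ and all $n\ge K_3\ln m$. With probability at
least $1-\delta$, a random election has a unique transposed Bucklin winner, and no
set of at most $m/(K_2\sqrt{\ln m})$ candidates unseats this winner. The same
holds for the majority-consistent variant.
\end{theorem}

\begin{theorem}
\label{thm:bucklin}
Let $n\ge m$ and fix a candidate~$p$. On a random election, with probability
$1-o(1)$, a randomized polynomial-time algorithm makes $p$ the unique Bucklin
winner by deleting at most $2m^{3/4}\ln^2m$ candidates.
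\end{theorem}

\begin{table}[t]
\centering
{\small
\begin{tabular}{|l||l|l|l|l|}
\hline
Voting system & Goal & Voters & Deletions & Control is \\ \hline\hline
Any anonymous, neutral one & Destructive & $n\ge\ln m$
  & $K_1m/\sqrt{\ln m}$ & easy \\ \hline
Transposed Bucklin & Destructive & $n\ge K_3\ln m$
  & $m/(K_2\sqrt{\ln m})$ & impossible \\ \hline
Bucklin & Constructive & $n\ge m$
  & $2m^{3/4}\ln^2m$ & easy \\ \hline
\end{tabular}}
\caption{\label{tab:results}
Control by deleting candidates in random elections. Each entry holds with
probability at least $1-\delta$ for large~$m$, and the constants depend
on~$\delta$. Destructive control is aimed at the current winner. ``Easy'' means
that a successful deletion is found in randomized polynomial time, given an oracle
for the winners.}
\end{table}

Neither symmetry assumption can simply be dropped from Theorem~\ref{thm:attack}. A
dictatorship is neutral, electing the alphabetically first candidate is anonymous,
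and in both systems the winner can never be unseated.

In Sections~\ref{sec:thinning} to~\ref{sec:attack} we prove
Theorem~\ref{thm:attack}. There we fix an anonymous and neutral system, assume
$n\ge L$, and put $\eps=1/\sqrt L$.

\subsection{Thinning}
\label{sec:thinning}

We first show how a random deletion makes two candidates appear to be located
somewhere else. We need the following consequence of reverse hypercontractivity
(compare~\cite{MOS13}).

\begin{lemma}
\label{lem:mixing}
Let $(X_c,Y_c)$ be finitely many independent pairs. Suppose that each pair is
drawn with probability $1-\eps$ from some coupling of two uniform points of
$\Omega$, and with probability $\eps$ from the independent coupling. Then for all
measurable sets $E$ and~$E'$,
\[
\Pr[X\in E,\ Y\in E']\ \ge\ \bigl(\Pr[X\in E]\,\Pr[Y\in E']\bigr)^{2/\eps}.
\]
\end{lemma}

\begin{proof}
Draw all pairs $(X_c,Y^\circ_c)$ from the first coupling, and obtain $Y$ from
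$Y^\circ$ by resampling each point with probability~$\eps$. Let $T$ be the
resampling operator, $p=\eps/2$, and $q=p/(p-1)$. Then
$(1-p)/(1-q)=(1-p)^2\ge1-\eps$. For positive $f$ and $f'$, the reverse H\"older
inequality and Theorem~\ref{thm:reverse} give
\[
\E[f(X)f'(Y)]=\E[f(X)\,(Tf')(Y^\circ)]\ge\|f\|_p\|Tf'\|_q\ge\|f\|_p\|f'\|_p .
\]
Now let $f$ and $f'$ decrease to the indicators of $E$ and~$E'$.
\end{proof}

Let $\theta=(x,y)$ be a pair of points of $\Omega$ that differ in every
coordinate. The numbers $x_v$ and $y_v$ cut $(0,1)$ into three intervals, whose
lengths, from left to right, we call $\ell_{v,1}(\theta)$, $\ell_{v,2}(\theta)$,
and $\ell_{v,3}(\theta)$. Two such pairs $\theta=(x,y)$ and $\theta'=(x',y')$ are
\emph{compatible} if, for each $v$, we have $x_v<y_v$ exactly when $x'_v<y'_v$.
For compatible pairs define
\[
d(\theta,\theta')=\Bigl(\sum_{v,i}\bigl(\sqrt{\ell_{v,i}(\theta)}
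-\sqrt{\ell_{v,i}(\theta')}\bigr)^2\Bigr)^{1/2}
\qquad\mbox{and}\qquad
\Lambda_{\theta,\theta'}(z)=\prod_{v=1}^n
\frac{\ell_{v,i(v)}(\theta')}{\ell_{v,i(v)}(\theta)},
\]
where $i(v)$ is the index of the interval of $\theta$ that contains~$z_v$. Note
that $d$ satisfies the triangle inequality.

Suppose that $(X_a,X_b)=\theta$. To \emph{thin $X$ toward $\theta'$} means to keep
$a$ and $b$, to keep each other candidate $c$ independently with probability
\begin{equation}
\label{eq:keep}
(1-\eps)\min\{1,\Lambda_{\theta,\theta'}(X_c)\},
\end{equation}
and to delete the rest.

\begin{lemma}
\label{lem:coupling}
Let $\theta$ and $\theta'$ be compatible. Let $X$ and $Y$ be configurations with
$(X_1,X_2)=\theta$ and $(Y_1,Y_2)=\theta'$, in each of which the other points are
independent and uniform. One can couple $X$, $Y$, and a set
$D\subseteq\{3,\dots,m\}$ so that:
\begin{enumerate}
\item Given $X$, the set $D$ is distributed as the set deleted by thinning $X$
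toward~$\theta'$. Given $Y$, it is distributed as the set deleted by thinning $Y$
toward~$\theta$.
\item $X$ and $Y$ induce the same election on $C-D$.
\item $D$ contains each $c\ge3$ independently with probability at most
$\eps+d(\theta,\theta')$.
\item The inequality of Lemma~\ref{lem:mixing} holds for $X$ and~$Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi:\Omega\to\Omega$ be the bijection that, in each coordinate, is
increasing and maps the three intervals of $\theta'$ affinely onto those
of~$\theta$. Applying $\varphi$ to all points of a configuration changes no vote.
By compatibility, $\varphi$ maps $Y_1$ to $X_1$ and $Y_2$ to~$X_2$. The image of a
uniform point under $\varphi$ has density $\Lambda=\Lambda_{\theta,\theta'}$, and
$\Lambda_{\theta',\theta}=1/(\Lambda\circ\varphi)$.

Treat the candidates $c\ge3$ independently. With probability $\eps$, draw $X_c$
and $Y_c$ independently and put $c$ into~$D$. Otherwise draw $(X_c,\varphi(Y_c))$
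from a maximal coupling of the densities $1$ and $\Lambda$, and put $c$ into $D$
exactly if $X_c\ne\varphi(Y_c)$. Parts 2 and~4 are immediate. On the event
$c\notin D$, the common point has density $(1-\eps)\min\{1,\Lambda\}$, which gives
part~1. For part~3, write $d=d(\theta,\theta')$ and let $d_v^2$ be the
contribution of voter $v$ to~$d^2$. Then
\[
\int\sqrt\Lambda=\prod_v\sum_i\sqrt{\ell_{v,i}(\theta)\ell_{v,i}(\theta')}
=\prod_v(1-d_v^2/2)\ge1-d^2/2 .
\]
So the total variation distance of the two densities is at most
$(1-(\int\sqrt\Lambda)^2)^{1/2}\le d$.
\end{proof}

\subsection{Choosing the Target}
\label{sec:target}

The chair will thin toward a pair in which a loser looks like a winner and the
winner looks like a loser. What a winner looks like is described by
\[
h(x)=\Pr[\mbox{candidate $1$ is the unique winner}\mid X_1=x].
\]
By neutrality, $\int h\le1/m$. By anonymity, $h$ is invariant under permutations
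of the coordinates. Divide $\Omega$ into half-open grid cells of side $1/N$, where
$N=nm^3$, and put $g(x)=h(\hat x)+m^{-2}$, where $\hat x$ is the center of the
cell of~$x$. Moving candidate $1$ from $x$ to $\hat x$ changes some vote with
probability at most $mn/N=m^{-2}$. Hence
\begin{equation}
\label{eq:g}
h\le g,\qquad m^{-2}\le g\le2,\qquad \int g\le2/m .
\end{equation}
Put $B=2m^2$. For $x\in\Omega$, the hyperplanes $z_v=x_v$ cut $\Omega$ into $2^n$
open boxes, the \emph{$x$-boxes}. A rival of a candidate at $x$ can move within
its $x$-box without any voter changing the order of the two. Let $\bar g_x(z)$ be
the average of $g$ over the $x$-box that contains~$z$.

\begin{construction}
\label{con:spread}
Let $0<t<1$ and $x\in\Omega$. We define a map $S_x$ on each $x$-box~$Q$. Let
$z\in Q$, and let $s_v\in(0,1)$ be the relative position of $z_v$ in the $v$th
side of~$Q$. Consider a random point of $Q$ with density proportional to $g$,
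conditioned on its first $v-1$ coordinates being $z_1,\dots,z_{v-1}$. Let $F_v$ be
the distribution function of its $v$th relative position, and put
\[
\sigma_v(s)=\sin^2\Bigl((1-t)\arcsin\sqrt s+t\arcsin\sqrt{F_v(s)}\Bigr).
\]
Then $S_x(z)$ is the point of $Q$ with relative positions
$\sigma_1(s_1),\dots,\sigma_n(s_n)$. We also put
\[
\Delta_x(z)=\sum_{v=1}^n\Bigl(\arcsin\sqrt{s_v}-\arcsin\sqrt{F_v(s_v)}\Bigr)^2 .
\]
\end{construction}

By~(\ref{eq:g}), the densities $f_v=F_v'$ lie between $1/B$ and $B$, and so does
the product $\prod_vf_v(s_v)=g(z)/\bar g_x(z)$. Each $\sigma_v$ is an increasing
bijection of $(0,1)$. Thus $S_x$ is a bijection of each $x$-box, and it can be
inverted one coordinate after another. The function $\sigma_v$ depends on
$z_1,\dots,z_{v-1}$ only through the grid intervals that contain them. Since
$\sigma_v(s)$ lies between $s$ and $F_v(s)$,
\begin{equation}
\label{eq:ratios}
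\frac{\sigma_v(s)}{s},\quad\frac{1-\sigma_v(s)}{1-s},\quad
\frac{\sigma_v(s)}{F_v(s)},\quad\frac{1-\sigma_v(s)}{1-F_v(s)}
\quad\mbox{all lie in }[1/B,B].
\end{equation}
The next lemma says that $S_x$ moves most points only a little, and that it
expands the regions in which $g$ is large compared with its box average.

\begin{lemma}
\label{lem:spread}
For all $x\in\Omega$ and $0<t<1$:
\begin{enumerate}
\item $1/B\le\sigma_v'\le B^2$, apart from finitely many breakpoints.
\item If $g\ge r\,\bar g_x$ on a set $E$, then $\vol(S_x(E))\ge r^t\,\vol(E)$.
\item $\vol\{z:\Delta_x(z)>9L\}\le m^{-3}$.
\item The pairs $(x,z)$ and $(x,S_x(z))$ are compatible and have distance at most
$t\sqrt{\Delta_x(z)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=\sin^2\alpha$, $F_v(s)=\sin^2\omega$, and $\beta=(1-t)\alpha+t\omega$,
with all angles in $(0,\pi/2)$. Then
\[
\sigma_v'(s)=\sin2\beta\left(\frac{1-t}{\sin2\alpha}
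+\frac{t\,f_v(s)}{\sin2\omega}\right).
\]
Since $\sin2\alpha=2\sqrt{s(1-s)}$, and likewise for $\beta$ and $\omega$,
(\ref{eq:ratios}) shows that both quotients of sines are at most $\sqrt B$. So
$\sigma_v'\le B^{3/2}$. The function $\alpha\mapsto\ln\sin2\alpha$ has second
derivative at most~$-4$. Together with the inequality of arithmetic and geometric
means, this gives
\[
\sigma_v'(s)\ \ge\ f_v(s)^t\,
\frac{\sin2\beta}{(\sin2\alpha)^{1-t}(\sin2\omega)^t}
\ \ge\ f_v(s)^t\,e^{2t(1-t)(\alpha-\omega)^2}.
\]
Part~1 follows. On the intersection of a box with a grid cell, $S_x$ is a product
of smooth one-dimensional maps. Its Jacobian is therefore at least
\[
\bigl(g(z)/\bar g_x(z)\bigr)^t\,e^{2t(1-t)\Delta_x(z)},
\]
which proves part~2. The Jacobian integrates to $1$, and $\Delta_x$ does not
depend on~$t$. Using the bound with $t=1/2$, we get
$\int e^{\Delta_x/2}\le\sqrt B$. Part~3 follows by Markov's inequality.

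For part~4, compatibility holds because $S_x(z)$ stays in the $x$-box of~$z$. Let
$\ell\le1$ be the length of the $v$th side of this box. The square roots of the
two lengths that change move from $\sqrt\ell\,(\sin\alpha,\cos\alpha)$ to
$\sqrt\ell\,(\sin\beta,\cos\beta)$. This is a Euclidean distance of at most
$|\alpha-\beta|=t|\alpha-\omega|$. Summing the squares over $v$ completes the
proof.
\end{proof}

Part~2 is useful only if the box averages are small. For a dictatorship they are
not. If $x$ and $y$ are both likely winning positions and the dictator prefers
$y$, then the whole $x$-box of $y$ consists of likely winning positions. We now
show that symmetry among the voters rules this out. This is the only place where
we need $n\ge L$.

\begin{lemma}
\label{lem:boxes}
For each $\gamma\in(0,1)$ there is a $\xi>0$ with the following property. Let
$R\subseteq\Omega$ be invariant under permutations of the coordinates, with
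$\vol(R)\ge m^{-1-\xi}$. If $x$ and $y$ are independent and uniform in $R$, then
$\Pr[\bar g_x(y)>m^{-\xi}]\le\gamma$.
\end{lemma}

\begin{proof}
Choose $\lambda\in(0,1/6)$ so small that $\beta=5/\ln(1/(6\lambda))$ is at most
$\gamma^2/5$. Let $\kappa\in(0,1)$ be the constant for $\lambda$ from
Corollary~\ref{cor:hyper}, and put $\xi=\kappa/10$. Let
$H_x=\{z:\bar g_x(z)>m^{-\xi}\}$. This is a union of $x$-boxes, and
$\vol(H_x)\le2m^{\xi-1}$ by~(\ref{eq:g}). Let $\tilde x$ be a third independent
uniform point of~$R$. By conditioning on $y$ and the Cauchy--Schwarz inequality,
\[
\Pr[y\in H_x]^2\le\Pr[y\in H_x\cap H_{\tilde x}].
\]
We show that the right-hand side is at most~$\gamma^2$.

Let $I$ be the set of voters $v$ for whom one of the three intervals cut out by
$x_v$ and $\tilde x_v$ is shorter than~$\lambda$. We have
$\KL(x)=\ln(1/\vol(R))\le2L$. All coordinates of $x$ have the same distribution,
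so Theorem~\ref{thm:entropy}(2), applied to one random coordinate, gives
$\KL(x_v)\le2L/n\le2$. Hence $\KL((x_v,\tilde x_v))\le4$. The condition $v\in I$
describes a part of the unit square of area at most $6\lambda$. By
Theorem~\ref{thm:entropy}(1), $\Pr[v\in I]\le\beta$. Let $y_I$ denote the
restriction of $y$ to the coordinates in~$I$. Since $I$ is independent of $y$,
Theorem~\ref{thm:entropy}(2) gives
\begin{equation}
\label{eq:shearer}
\E_I\,\KL(y_I)\le2\beta L .
\end{equation}

Now fix $x$ and~$\tilde x$. For $z\in(0,1)^I$, let $p(z)$ and $\tilde p(z)$ be the
volumes of the sections of $H_x$ and $H_{\tilde x}$ obtained by fixing the
coordinates in $I$ to be~$z$. Let $\zeta$ be uniform on the remaining coordinates.
Whether $\zeta$ lies in the first section depends only on the bits
$\one[\zeta_v<x_v]$, $v\notin I$. For the second section it depends only on the
bits $\one[\zeta_v<\tilde x_v]$. Each of these bits takes each value with
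probability at least~$\lambda$. If $r<r'$ are the numbers $x_v$ and $\tilde x_v$
in increasing order, the two bits of voter $v$ have correlation
\[
\rho_v=\sqrt{\frac{r}{r'}\cdot\frac{1-r'}{1-r}}\le1-\lambda .
\]
Expand the indicator of each section in the orthonormal product basis of its own
bits, with coefficients $a_J$ and $\tilde a_J$ indexed by the sets $J$ of voters
outside~$I$. The intersection of the sections has volume
$\sum_Ja_J\tilde a_J\prod_{v\in J}\rho_v$. By the Cauchy--Schwarz inequality and
Corollary~\ref{cor:hyper}, this is at most
\[
\bigl(p(z)\tilde p(z)\bigr)^{(1+\kappa)/2}\le\bigl(p(z)+\tilde p(z)\bigr)^{1+\kappa}.
\]
Let $G=\{z:p(z)+\tilde p(z)>m^{-1/4}\}$. Since $\int(p+\tilde p)\le4m^{\xi-1}$, we
have $\vol(G)\le4m^{\xi-3/4}\le m^{-1/2}$. The part of $H_x\cap H_{\tilde x}$
whose restriction to $I$ lies outside $G$ has volume at most
$m^{-\kappa/4}\cdot4m^{\xi-1}$. The density of $y$ is at most $m^{1+\xi}$. So, by
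Theorem~\ref{thm:entropy}(1),
\[
\Pr_y[y\in H_x\cap H_{\tilde x}]\le\Pr_y[y_I\in G]+4m^{2\xi-\kappa/4}
\le\frac{2(\KL(y_I)+1)}{L}+4m^{-\kappa/20}.
\]
By~(\ref{eq:shearer}), the average over $x$ and $\tilde x$ is at most
$4\beta+o(1)\le\gamma^2$.
\end{proof}

\subsection{The Attack}
\label{sec:attack}

\begin{construction}
\label{con:attack}
Let $K$ be an integer with $1\le K\le\sqrt L/15$. Put
$k=\lfloor14Km/\sqrt L\rfloor$, and use $t=K/L$ in Construction~\ref{con:spread}.
For a configuration $X$ with unique winner $a$, define the following randomized
\emph{trials}.
\begin{enumerate}
\item For each $r\le k$: Delete a uniformly random $r$-element subset of
$C-\{a\}$.
\item For each $b\ne a$: Let $(x,y)=(X_a,X_b)$, compute
\[
y'=S_x^{-1}(y)\qquad\mbox{and}\qquad x'=S_{y'}(x),
\]
and thin $X$ toward $(x',y')$.
\end{enumerate}
A trial \emph{succeeds} if it deletes at most $k$ candidates and unseats~$a$. A
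configuration is \emph{safe} if it has a unique winner and each trial succeeds
with probability at most $1/m$.
\end{construction}

By Lemma~\ref{lem:spread}(4), the pairs $(x,y)$, $(x,y')$, and $(x',y')$ are
compatible, so the trials of the second kind are well defined. By the Chernoff
bound, if $D$ contains each candidate independently with probability at most
$7K/\sqrt L$, then
\begin{equation}
\label{eq:size}
\Pr[\,\|D\|>k\,]\le1/m .
\end{equation}
Let $A_a$ be the set of safe configurations with winner~$a$. By neutrality,
permuting the candidates permutes the sets $A_a$ in the same way. Define
\[
u(x)=\Pr[X\in A_1\mid X_1=x]\qquad\mbox{and}\qquad
u(x,y)=\Pr[X\in A_1\mid X_1=x,\ X_2=y],
\]
where the remaining points are integrated out. A random configuration is safe with
probability $m\int u$. Lemma~\ref{lem:small} uses the first kind of trial to bound
the contribution of small values of~$u$. Lemma~\ref{lem:large} uses the second
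kind to bound the rest.

\begin{lemma}
\label{lem:small}
Let $R_j=\{x:e^{-j-1}<u(x)\le e^{-j}\}$ and $w_j=m\int_{R_j}u$. There is an
absolute constant $j_0$ such that $w_j<1/j^2$ for all integers $j\ge j_0$ and for
every choice of~$K$.
\end{lemma}

\begin{proof}
Choose $j_0$ so that $32j^4e^{-j}+4\sqrt{6/j}\le1/4$ for all $j\ge j_0$. Suppose
that $w_j\ge1/j^2$ for some $j\ge j_0$. Since $w_j\le me^{-j}$, we have $j\le2L$.
Let $W_1$ and $W_2$ be disjoint sets of $r=\lfloor m/j^2\rfloor$ candidates each,
let $W=W_1\cup W_2$, and let $E_i=\bigcup_{a\in W_i}A_a$. Put
$\mu=rw_j/m\ge1/(2j^4)$. We first show that the points $X_W=(X_a)_{a\in W}$ often
leave both $E_1$ and $E_2$ reasonably likely.

For $a\in W$ define
\[
U_a=u(X_a)\,\one[X_a\in R_j]\qquad\mbox{and}\qquad
G_a=\Pr[X\in A_a\mid X_W]\,\one[X_a\in R_j].
\]
Condition on $X_a=x\in R_j$ and on $X\in A_a$. The other $m-1$ points are then
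exchangeable and have relative entropy $\ln(1/u(x))\le j+1$. By
Theorem~\ref{thm:entropy}(2), the points of $W-\{a\}$ have relative entropy at
most $(j+1)(2r-1)/(m-1)\le3/j$. Their density is $G_a/U_a$. So
Theorem~\ref{thm:entropy}(3) gives
\[
\E|G_a-U_a|\le\sqrt{6/j}\;\E U_a=\sqrt{6/j}\;w_j/m .
\]
By Markov's inequality, $\sum_{a\in W_i}|G_a-U_a|$ exceeds $\mu/4$ with
probability at most $4\sqrt{6/j}$. The sum $\sum_{a\in W_i}U_a$ has independent
terms, mean $\mu$, and variance at most $e^{-j}\mu$. So it falls below $3\mu/4$
with probability at most $16e^{-j}/\mu\le32j^4e^{-j}$. Therefore, with probability
at least $1/2$,
\[
\Pr[X\in E_i\mid X_W]\ge\sum_{a\in W_i}G_a\ge\mu/2
\qquad\mbox{for both $i=1$ and $i=2$.}
\]

Let $D$ contain each candidate outside $W$ independently with probability $\eps$,
and obtain $Y$ from $X$ by resampling the points of~$D$. Applying
Lemma~\ref{lem:mixing} conditionally on $X_W$, we get
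\[
\Pr[X\in E_1,\ Y\in E_2]\ge\tfrac12(\mu/2)^{4/\eps}
\ge e^{-O(\sqrt L\ln L)}=m^{-o(1)}.
\]

On the other hand, $X$ and $Y$ induce the same election on $C-D$. If $X\in E_1$
and $Y\in E_2$, their winners are different and lie outside $D$, so $D$ unseats
one of them. For a fixed set $D_0\subseteq C-\{a\}$, neutrality shows that the
probability that $X\in A_a$ and $D_0$ unseats $a$ depends only on $\|D_0\|$. If
$\|D_0\|\le k$, it is thus at most $\Pr[X\in A_a]/m$, by the definition of safety.
The set $D$ is independent of $X$, and it is also independent of the uniformly
random configuration~$Y$. With~(\ref{eq:size}) we obtain
\[
\Pr[X\in E_1,\ Y\in E_2]\le\frac1m+\frac1m\sum_{a\in W}\Pr[X\in A_a]\le\frac2m,
\]
a contradiction.
\end{proof}

\begin{lemma}
\label{lem:large}
For all $\eta,\delta\in(0,1)$ there is a constant $K$ for which
$m\int_{\{u\ge\eta\}}u<\delta$.
\end{lemma}

\begin{proof}
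Take $\xi$ from Lemma~\ref{lem:boxes} for $\gamma=(\eta\delta)^2/10$, and choose
$K$ so that $e^{-\xi K/2}\le\eta^2\delta/20$. Suppose that the claim fails. Then
$R=\{u\ge\eta\}$ has volume at least $\delta/m$. It is contained in
$R_0=\{h\ge\eta\}$, which is invariant under permutations of the coordinates and
has volume at most $1/(\eta m)$. So $R$ makes up at least an $\eta\delta$ fraction
of~$R_0$. Let $x$ and $z$ be independent and uniform in~$R$.
Lemma~\ref{lem:boxes}, applied to $R_0$, gives
\begin{equation}
\label{eq:light}
\Pr[\bar g_x(z)>m^{-\xi}]\le1/10 .
\end{equation}

For $x\in R$ let $Z_x=\{y:u(x,y)<\eta/2\}$. These are the positions from which one
rival seriously threatens a candidate at~$x$. Given $X_1=x$, the variables
$u(x,X_b)-u(x)$, $2\le b\le m$, are the projections of the indicator of $A_1$ onto
mutually orthogonal spaces of mean-zero functions. Their variances are equal and
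sum to at most $1/4$. By Chebyshev's inequality,
\[
\vol(Z_x)\le\frac{1}{\eta^2(m-1)}\le\frac{2}{\eta^2m}.
\]
Consider the set of all $z\in R$ with $\bar g_x(z)\le m^{-\xi}$ and
$S_x(z)\in Z_x$. On this set, $g\ge h\ge\eta\ge m^{\xi/2}\bar g_x$. By
Lemma~\ref{lem:spread}(2), its volume is at most
\begin{equation}
\label{eq:escape}
m^{-\xi t/2}\,\vol(Z_x)=e^{-\xi K/2}\,\vol(Z_x)\le\frac{\delta}{10m}
\le\frac{\vol(R)}{10}.
\end{equation}
Call $(x,z)\in R\times R$ \emph{good} if the two points differ in every
coordinate, $\Delta_x(z)\le9L$, and $S_x(z)\notin Z_x$. By (\ref{eq:light}),
(\ref{eq:escape}), and Lemma~\ref{lem:spread}(3), a random pair fails to be good
with probability at most $1/10+1/10+m^{-2}/\delta<1/2$. Hence there are
$x,y'\in R$ such that both $(x,y')$ and $(y',x)$ are good. Fix them and put
\[
y=S_x(y'),\qquad x'=S_{y'}(x),\qquad\theta=(x,y),\qquad\theta'=(x',y').
\]
By Lemma~\ref{lem:spread}(4), each of $\theta$ and $\theta'$ is compatible with
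$(x,y')$ and lies within distance $3t\sqrt L$ of it. Thus
$d(\theta,\theta')\le6K/\sqrt L$.

Let $X$, $Y$, and $D$ be coupled as in Lemma~\ref{lem:coupling}. Since the two
pairs are good, $\Pr[X\in A_1]=u(x,y)\ge\eta/2$ and
$\Pr[Y\in A_2]=u(y',x')\ge\eta/2$. By part~4 of that lemma,
\[
\Pr[X\in A_1,\ Y\in A_2]\ge(\eta/2)^{4\sqrt L}=m^{-o(1)}.
\]

We now check that the chair can sample $D$ from either side. If $X\in A_1$, the
trial with $b=2$ computes $S_x^{-1}(y)=y'$ and then $S_{y'}(x)=x'$. So it thins
$X$ toward~$\theta'$. If $Y\in A_2$, the winner is at $y'$ and candidate $1$ is
at~$x'$. The trial with $b=1$ computes the target $S_{y'}^{-1}(x')=x$ for
candidate~$1$ and then the target $S_x(y')=y$ for candidate~$2$. So it thins $Y$
toward~$\theta$. By part~1 of Lemma~\ref{lem:coupling}, in both cases $D$ is
distributed as the set deleted by a trial.

If $X\in A_1$ and $Y\in A_2$, then by part~2 the set $D$ unseats candidate $1$ in
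$X$ or candidate $2$ in~$Y$. So either $\|D\|>k$ or one of the two trials
succeeds. By part~3, (\ref{eq:size}), and the definition of safety,
$\Pr[X\in A_1,\ Y\in A_2]\le3/m$. This is a contradiction.
\end{proof}

It remains to carry out the trials with finite precision and polynomially many
calls to the voting system.

\begin{lemma}
\label{lem:efficient}
There is a randomized oracle algorithm, running in time polynomial in $m$ and $n$,
that for a random configuration computes all probabilities~(\ref{eq:keep}) of all
trials of the second kind to within $m^{-3}$, except with probability $O(1/m)$.
\end{lemma}

\begin{proof}
Except with probability $O(1/m)$, all lengths $\ell_{v,i}(X_a,X_b)$ of all pairs
of candidates are at least $1/N$. By~(\ref{eq:ratios}), all lengths of the pairs
$(x,y')$ and $(x',y')$ are then at least $1/(NB^2)$. So it suffices to compute
$y'$ and $x'$ to a prescribed inverse polynomial accuracy. Below, $M$ is a
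sufficiently large polynomial in $m$ and~$n$.

\emph{Evaluating $\sigma_v$ and its inverse.}
Suppose that the box and the grid intervals of the first $v-1$ coordinates are
known. Let $Z$ have its first $v-1$ coordinates in these intervals and its other
coordinates uniform on the sides of the box. Then
\[
F_v(s)=\frac{\E\bigl[g(Z)\,\one[\mbox{$Z_v$ has relative position at most $s$}]\bigr]}
{\E[g(Z)]}.
\]
One oracle call gives a bounded unbiased estimate of $g(Z)$: Let a candidate at
$\hat Z$ run against $m-1$ fresh uniform candidates, and add $m^{-2}$ to the
indicator that this candidate is the unique winner. The denominator is at least
$m^{-2}$. By Hoeffding's inequality, polynomially many calls therefore give
$F_v(s)$ to any inverse polynomial accuracy, with exponentially small failure
probability. The same holds for $\sigma_v(s)$, since $s\mapsto\arcsin\sqrt s$ is
H\"older continuous with exponent~$1/2$. As $\sigma_v'\ge1/B$, we can also compute
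$\sigma_v^{-1}$ to within $1/M$, by evaluating $\sigma_v$ on a mesh of polynomial
size.

\emph{Computing $y'=S_x^{-1}(y)$.}
We compute $y'_1,\dots,y'_n$ in turn, each to within $1/M$. Later steps use the
earlier coordinates only through their grid intervals. So errors do not
accumulate, provided that no $y'_v$ lies within $1/M$ of a multiple of $1/N$. Fix
an ordered pair of candidates, with points $x$ and $y$, and condition on $x$, on
the $x$-box of $y$, and on $y_1,\dots,y_{v-1}$. The relative position of $y_v$ is
then uniform, so that of $y'_v$ has density $\sigma_v'\le B^2$. If the sides of
the box are at least $1/N$, then $y'_v$ has density at most $NB^2$. By a union
bound over all pairs of candidates and all voters, the proviso fails with
probability $O(1/m)+O(m^2nN^2B^2/M)=O(1/m)$.

\emph{Computing $x'=S_{y'}(x)$.}
Here the grid intervals are those of $x$, which are known. Only the box is known
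approximately. An error of $1/M$ in each $y'_v$ changes the distribution of $Z$,
in total variation, and the relative position of $x_v$ by $O(nNB^2/M)$. The event
in the numerator above is simply $Z_v\le x_v$. So the required value of $F_v$
changes by $O(m^2nNB^2/M)$, and $x'$ is obtained to the prescribed accuracy if $M$
is large enough. The same estimates show that it suffices to sample all random
points to $O(\log(mn))$ binary digits per coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
The algorithm samples a configuration for the given election. For each integer $K$
with $1\le K\le\sqrt L/15$, it runs each trial of Construction~\ref{con:attack}
$m^2$ times, using Lemma~\ref{lem:efficient}. It tests each resulting set with the
oracle and outputs a smallest one that unseats the winner. This takes polynomial
time.

Let $\delta\in(0,1)$. Choose $J\ge j_0$ with $\sum_{j\ge J}j^{-2}\le\delta/3$, and
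put $\eta=e^{-J}$. Take $K$ from Lemma~\ref{lem:large} for $\eta$ and~$\delta/3$.
For this $K$, Lemmas~\ref{lem:small} and~\ref{lem:large} show that the
configuration is safe with probability at most $2\delta/3$. If it has a unique
winner and is not safe, some trial succeeds with probability more than $1/m$.
Outside the exceptional event of Lemma~\ref{lem:efficient}, the algorithm
simulates this trial to within $m^{-2}$ in total variation. All $m^2$ repetitions
then fail with probability at most $e^{-m/2}$. The total failure probability is at
most $2\delta/3+o(1)\le\delta$, and the theorem holds with $K_1=14K$.
\end{proof}

\subsection{Transposed Bucklin Voting}

We show that few deletions can move a median only slightly, while the best
candidate has a lead of order $\sqrt{n/L}$.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let $K_2\ge1$ be chosen below, put $\tau=1/(K_2\sqrt L)$, and let $K_3\ge9K_2^2$
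be sufficiently large. Let $s_a$ be the sum of the coordinates of~$X_a$.

\emph{Medians stay close to $s_a$.}
Given $X_a=x$, the numbers $\mathit{opp}(a,b)$, $b\ne a$, are independent. Each is
a sum of independent Bernoulli variables, with mean $s_a$ and variance
$\sum_vx_v(1-x_v)\le n/4$. This variance has expectation $n/6$. By Hoeffding's
inequality it is at least $n/8$ for all $a$, except with probability
$me^{-n/18}=o(1)$. In that case the error in the Berry--Esseen theorem is at most
$3/\sqrt n\le\tau$. A standard normal variable exceeds $20\tau$ with probability
at most $1/2-6\tau$. So each of the events
\[
\mathit{opp}(a,b)>s_a+10\tau\sqrt n\qquad\mbox{and}\qquad
\mathit{opp}(a,b)<s_a-10\tau\sqrt n
\]
has conditional probability at most $1/2-5\tau$. Except with probability
$2me^{-2\tau^2(m-1)}=o(1)$, for every $a$ each of these events holds for at most
$(1/2-4\tau)(m-1)$ rivals~$b$. After any deletion of at most $\tau m$ candidates,
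a remaining candidate has at least $(1-2\tau)(m-1)$ rivals, so each event holds
for fewer than half of them. Hence, for all such deletions at once, the median of
each remaining candidate $a$ is within $10\tau\sqrt n$ of~$s_a$.

\emph{The lead.}
It remains to show that the two largest of the independent variables
$\zeta_a=n/2-s_a$ differ by more than $e_0=20\tau\sqrt n$. Each $\zeta_a$ has a
log-concave density, so $\Psi(z)=-\ln\Pr[\zeta_a>z]$ is convex. It is also
nonnegative and nondecreasing. Put $r=\sqrt{nL}$, so that $e_0\le r$. Split the
voters into $\lceil L\rceil$ blocks, each of size at least $n/(4L)\ge K_3/4$. By
the central limit theorem, a block of size $n'$ contributes more than $4\sqrt{n'}$
to $\zeta_a$ with probability at least some absolute constant. If all blocks do
so, then $\zeta_a>2r$. Thus $\Psi(2r)\le K_0L$ for an absolute constant~$K_0$.

By Hoeffding's inequality, all $\zeta_a$ are at most $r$, except with probability
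$1/m$. Given that the second largest value is $z\le r$, the largest is distributed
as $\zeta_a$ conditioned on exceeding~$z$. By convexity, it is at most $z+e_0$
with probability at most
\[
\Psi(z+e_0)-\Psi(z)\le\frac{e_0}{r}\,\Psi(z+r)\le\frac{e_0}{r}\,K_0L
=\frac{20K_0}{K_2}.
\]
This is at most $\delta/2$ if $K_2\ge40K_0/\delta$, which proves the claim for
transposed Bucklin voting.

Finally, suppose that after at most $\tau m$ deletions some candidate is ranked
first in more than half of the votes. Then this candidate was among the first
$m/4$ in more than half of the original votes. Such a candidate exists with
probability at most $me^{-n/8}=o(1)$. Otherwise the majority-consistent variant
agrees with transposed Bucklin voting on all elections in question.
\end{proof}

\subsection{Bucklin Voting}

In a random Bucklin election, only the voters who rank a candidate near the middle
decide whether that candidate wins. The chair can concentrate the thinning on
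these voters, which makes it much cheaper.

\begin{proof}[Proof of Theorem~\ref{thm:bucklin}]
Put $s=10\sqrt{L/n}$, $w=10\sqrt{L/m}\ge s$, and $\gamma=m^{-1/4}L^2$. Let $x=X_p$
and $I=\{v:|x_v-1/2|\le4w\}$. Define $x'_v=x_v-s$ for $v\in I$ and $x'_v=x_v$
otherwise, and put
\[
\Lambda(z)=\prod_{v:\,z_v<x_v}\frac{x'_v}{x_v}
\prod_{v:\,z_v>x_v}\frac{1-x'_v}{1-x_v}.
\]
The chair keeps each rival $c$ independently with probability
$\min\{1,e^{-\gamma}\Lambda(X_c)\}$. These numbers can be computed to within
$m^{-2}$ in polynomial time, which affects the outcome with probability $o(1)$.

\emph{The remaining election.}
With probability $1-o(1)$ we have $\|I\|\le10wn$, and hence
$s^2\|I\|=O(L^{3/2}m^{-1/2})$. Fix such an $x$, and let $Z$ be uniform
in~$\Omega$. Then $\ln\Lambda(Z)$ is a sum of $\|I\|$ independent terms in
$[-3s,3s]$, each with nonpositive mean. By Hoeffding's inequality,
$\Pr[\Lambda(Z)>e^\gamma]\le e^{-\Omega(L^{5/2})}$. Also
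$\E[\Lambda(Z)^2]\le(1+5s^2)^{\|I\|}\le2$. By the Cauchy--Schwarz inequality,
$\min\{1,e^{-\gamma}\Lambda\}$ and $e^{-\gamma}\Lambda$ have $L^1$-distance
$o(1/m)$.

Up to an error of $o(1)$ in total variation, we may therefore assume that each
rival survives independently with probability $e^{-\gamma}$, whatever $x$ is, and
that the survivors are independent with density~$\Lambda$. With probability
$1-o(1)$, at most $2\gamma m$ rivals are deleted. Condition on the number
$m'\ge m/2$ of remaining candidates. In each coordinate, apply the piecewise
linear map that fixes $0$ and $1$ and takes $x_v$ to~$x'_v$. This changes no vote,
moves $p$ to $x'$, and makes the rivals uniform and independent of~$x$. Averaged
over $x$, the $n$ votes are now independent and identically distributed.

\emph{The scores.}
Fix a level $i$, and let $\psi(z)$ be the probability that fewer than $i$ of
$m'-1$ uniform numbers lie below~$z$. Then $\psi$ is nonincreasing and
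$\int_0^1\psi=i/m'$. A vote ranks $p$ in the first $i$ positions with probability
\[
\E[\psi(x'_v)]=\frac{i}{m'}+\int_{1/2-4w-s}^{1/2-4w}\psi
-\int_{1/2+4w-s}^{1/2+4w}\psi\ \ge\ \frac{i}{m'}.
\]
By symmetry among the rivals, the corresponding probability for each rival is at
most $i/m'$. Call $i$ \emph{central} if $|i/m'-1/2|\le w$. For central $i$,
Chebyshev's inequality gives $\psi\ge3/4$ on the first interval of integration and
$\psi\le1/4$ on the second. The expected level~$i$ score of $p$ is then at least
$ni/m'+ns/2=ni/m'+5\sqrt{nL}$.

By Hoeffding's inequality, with probability $1-o(1)$ all scores of all candidates
are within $2\sqrt{nL}$ of their expectations. Then no rival has a majority below
the central levels, because $wn\ge10\sqrt{nL}$. On every central level, $p$ has a
strictly larger score than every rival. On the central level $\lceil m'/2\rceil$,
candidate $p$ has a majority. So $p$ alone has the largest score on the first
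level with a majority, and is the unique Bucklin winner.
\end{proof}

\section{Conclusions and Open Questions}
\label{sec:conclusions}

In uniformly random elections with many candidates and at least a large constant
times $\log m$ voters, the best robustness against candidate deletion that an
anonymous and neutral system can have is $\Theta(m/\sqrt{\log m})$. Below this
order, transposed Bucklin voting needs no complexity shield, since the winner
usually cannot be unseated at all. Above it, no such system with a polynomial-time
winner problem has a shield against destructive control, since one efficient
attack usually defeats them all. Worst-case resistance does not guarantee a good
place on this scale: Bucklin voting resists every standard type of candidate
control, yet for $n\ge m$ it can be controlled constructively with
$O(m^{3/4}\log^2m)$ deletions.

Our results are asymptotic, and the constants in Theorem~\ref{thm:attack} are far
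too large to say anything about elections of everyday size. They also concern the
unique-winner model and uniformly random votes only. Several questions remain.
What is the optimal robustness for $2\le n<\ln m$? Does the same threshold hold
for control by adding candidates from a random pool? What is the right exponent
for Bucklin voting? Finally, is there a natural system and a smaller budget for
which destructive control by deleting candidates is typically possible but hard to
find?

\appendix

\section{Some Known Inequalities Used in Section~\ref{sec:results}}

The following facts on relative entropy are standard; see,
e.g.,~\cite[Chapter~4]{BLM13}. The first follows from the data processing
inequality. The second is the Han--Shearer inequality, which follows from the
chain rule and convexity. The third is Pinsker's inequality.

\begin{theorem}
\label{thm:entropy}
Let $Z=(Z_1,\dots,Z_r)$ be a random point of a product of unit cubes, with
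density~$f$.
\begin{enumerate}
\item If $0<\vol(G)<1$, then $\Pr[Z\in G]\le(\KL(Z)+1)/\ln(1/\vol(G))$.
\item If a random set $I\subseteq\{1,\dots,r\}$ is independent of $Z$ and contains
each index with probability at most $\beta$, then
$\E_I\,\KL((Z_i)_{i\in I})\le\beta\,\KL(Z)$.
\item $\int|f-1|\le\sqrt{2\,\KL(Z)}$.
\end{enumerate}
\end{theorem}

On a product probability space, let $(T_\rho f)(z)$ be the expected value of $f$
after each coordinate of $z$ is independently kept with probability $\rho$ and
resampled otherwise. Write $\|f\|_p=(\E|f|^p)^{1/p}$.

\begin{theorem}[General hypercontractivity theorem; {\cite[Chapter~10]{OD14}}]
\label{thm:hyper}
Consider a product of finite probability spaces in each of which every outcome has
probability at least~$\lambda$. If $q>2$ and
$0\le\rho\le(q-1)^{-1/2}\lambda^{1/2-1/q}$, then
$\|T_\rho f\|_2\le\|f\|_{q/(q-1)}$ for all~$f$.
\end{theorem}

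Taking $\rho=\sqrt{1-\lambda}$, $q$ sufficiently close to $2$, and $\kappa=1-2/q$
gives the form that we use.

\begin{corollary}
\label{cor:hyper}
For each $\lambda\in(0,1/2)$ there is a $\kappa\in(0,1)$ with the following
property. Consider independent bits, each taking each value with probability at
least~$\lambda$. If an event has probability $p$ and its indicator has
coefficients $a_J$ in the orthonormal product basis, then
$\sum_J(1-\lambda)^{\|J\|}a_J^2\le p^{1+\kappa}$.
\end{corollary}

\begin{theorem}[{\cite[Corollary~1.11]{MOS13}}]
\label{thm:reverse}
On a product of finite probability spaces, if $q<p<1$ and
$0<\rho\le(1-p)/(1-q)$, then $\|T_\rho f\|_q\ge\|f\|_p$ for every positive
function~$f$.
\end{theorem}

The condition on $\rho$ does not depend on the spaces. By approximation with step
functions, the inequality therefore also holds on products of unit cubes, for
measurable $f$ bounded away from $0$ and~$\infty$. This is the form used in
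Lemma~\ref{lem:mixing}, with $\rho=1-\eps$.

\end{document}
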